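# Deterministic Actuator Scheduling Without Barrier Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siami, Olshevsky and Jadbabaie proved that a controllable linear system with $n$ states and $m$ inputs admits, for any horizon $t\ge n$ and any $d>1$, a weighted schedule with at most $d$ active actuators per step on average that approximates the controllability Gramian to relative error $2/(\sqrt{dt/n}+\sqrt{n/(dt)})$. The schedule is computed deterministically in $\mathcal O(dm(tn)^2)$ operations. We give a short, self-contained proof of this theorem, with the same error and operation count and a different selection rule. The proof keeps the roots of one polynomial inside a fixed interval. The choice of weights protects the upper endpoint, and averaging protects the lower one.

## I. Introduction

Driving every input of a large network at every time step is costly. It is therefore useful to know how well a sparse schedule of actuators can reproduce the controllability Gramian. The main theorem of Siami, Olshevsky and Jadbabaie [1, Thm. 1] shows that, for a fixed accuracy and a horizon of at least $n$ steps, a constant number of rescaled actuators per step is enough on average. Its proof quotes the sparsification theorem of Batson, Spielman and Srivastava [2], in the form given in [3], and that theorem contains all of the difficulty.

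The proof in [2] is the barrier method, of which a recent compact version appears in [4, Sec. 4.2]. It uses two potential functions attached to two moving barriers. Each potential needs a rank-one update estimate and an averaged trace estimate, one of the latter resting on a Cauchy–Schwarz argument. The starting points and speeds of the barriers are then tuned to make the two sides compatible. Other routes to linear-size sparsifiers use regret minimization [5], discrepancy theory [6], [7], or a penalized variational problem [8]. To our knowledge, these do not give the constant required in [1].

We return to a heuristic from [2, Sec. 3.1]: adding an "average" rank-one term changes a characteristic polynomial $p$ into $p-p'$, and repeating this produces a Laguerre polynomial. Marcus, Spielman and Srivastava [9], [10] made the heuristic rigorous for one root at a time, using real-rootedness of convex combinations. Srivastava and Trevisan [11] used the same polynomials to prove a lower bound for online sparsification. We borrow the polynomials and the averaging principle from these works.

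**Contribution.** A sparsifier must control the smallest and the largest root at once. We observe that the average polynomial does not depend on the sampling probabilities, provided each term is weighted by the reciprocal of its probability. The probabilities can therefore be chosen so that *all candidate polynomials have the same value at the upper endpoint*, which leaves the averaging argument free for the lower endpoint. We have not seen this step elsewhere.

The resulting induction has one invariant, no potential functions, no trace inequalities and no step sizes. The only quantitative estimate is a classical bound on the zeros of Laguerre polynomials, whose short proof is included. Lemmas 1–3 and Section III-A give the complete proof, including the operation count. Section III-B is independent of them and gives a still shorter argument for existence alone, when $dt$ is an integer.

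## II. Preliminaries and Definitions

### A. Mathematical Notations

We write $[m]=\{1,\dots,m\}$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. For a real symmetric $n\times n$ matrix $S$ and a polynomial $p$, let
$$\chi_S(x)=\det(xI-S),\qquad Tp=p-p'.$$
The operator $T$ is linear, commutes with differentiation, and preserves degrees and leading coefficients. A polynomial is *real-rooted* if all its roots are real. We use the standard fact that the roots of a monic polynomial of fixed degree depend continuously on its coefficients.

Operations are counted in exact real arithmetic. As in [1], a symmetric eigendecomposition is charged $\mathcal O(n^3)$ operations. Remark 1 shows how to avoid it.

### B. Linear Systems and Controllability

Let $A\in\mathbb R^{n\times n}$ and $b_1,\dots,b_m\in\mathbb R^n$. Throughout, the system
$$x(k+1)=Ax(k)+\sum_{i\in[m]}b_iu_i(k)\tag{1}$$
is assumed to be controllable. Its Gramian
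$$\mathcal W(t)=\sum_{k=0}^{t-1}\sum_{i\in[m]}(A^{t-k-1}b_i)(A^{t-k-1}b_i)^\top$$
is then positive definite for every $t\ge n$.

### C. Characteristic Polynomials and Sparsification

The first lemma is classical.

**Lemma 1.** *If $p$ is real-rooted of degree $n\ge1$, then so is $Tp$, and the largest root of $Tp$ exceeds that of $p$.*

*Proof.* We have $(e^{-x}p)'=-e^{-x}Tp$, and $e^{-x}p\to0$ as $x\to+\infty$. Rolle's theorem gives $n-1$ roots of $Tp$, counted with multiplicity, between the extreme roots of $p$, and one more to their right. ∎

Now fix nonzero vectors $v_1,\dots,v_N\in\mathbb R^n$ with
$$\sum_{\ell\in[N]}v_\ell v_\ell^\top=I.\tag{2}$$
Let $S$ be symmetric, with eigenvalues $\lambda_\nu$ and orthonormal eigenvectors $e_\nu$, and let $j\ge0$ be an integer. Define the polynomials
$$f=T^j\chi_S,\qquad h_\nu=T^j\Big(\frac{\chi_S}{x-\lambda_\nu}\Big),\qquad g_\ell=\sum_{\nu\in[n]}(e_\nu^\top v_\ell)^2h_\nu.\tag{3}$$
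The matrix determinant lemma gives $\chi_{S+zz^\top}=\chi_S\cdot\big(1-z^\top(xI-S)^{-1}z\big)$. Applying $T^j$, we get
$$T^j\chi_{S+zz^\top}=f-\sum_{\nu\in[n]}(e_\nu^\top z)^2h_\nu\qquad(z\in\mathbb R^n).\tag{4}$$
In particular, $T^j\chi_{S+wv_\ell v_\ell^\top}=f-wg_\ell$ for $w\ge0$. By (2),
$$\sum_\ell g_\ell=\sum_\nu h_\nu=T^j\chi_S'=f'.\tag{5}$$

The key lemma trades one factor of $T$ for one rank-one term.

**Lemma 2.** *Suppose all roots of $T^{j+1}\chi_S$ lie in an open interval $(\alpha,\beta)$. Then $g_\ell(\beta)>0$ for every $\ell$. Moreover, if*
$$\ell\ \text{ maximizes }\ (-1)^{n-1}\frac{g_\ell(\alpha)}{g_\ell(\beta)}\qquad\text{and}\qquad w=\frac{f'(\beta)}{g_\ell(\beta)},\tag{6}$$
*then $w>0$ and all roots of $T^j\chi_{S+wv_\ell v_\ell^\top}$ lie in $(\alpha,\beta)$.*

*Proof.* Let $\mathcal P$ be the set of polynomials (4), as $z$ ranges over $\mathbb R^n$. Its members are monic of degree $n$ and, by Lemma 1, real-rooted. The set is convex, being an affine image of the nonnegative orthant. Put $q=f-f'=T^{j+1}\chi_S$. By hypothesis, $q(\beta)>0$ and $(-1)^nq(\alpha)>0$.

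By Lemma 1, the roots of $f$ are less than $\beta$, so $f(\beta)>0$. For $c\ge0$, the sum of the roots of $f-cg_\ell\in\mathcal P$ exceeds that of $f$ by $c\|v_\ell\|^2$. Hence its largest root reaches $\beta$ at some $c>0$, and $g_\ell(\beta)=f(\beta)/c>0$.

By (5), the numbers $\pi_\ell=g_\ell(\beta)/f'(\beta)$ are positive and sum to one. The candidates $q_\ell=f-g_\ell/\pi_\ell\in\mathcal P$ satisfy
$$\sum_\ell\pi_\ell q_\ell=q,\qquad\qquad q_\ell(\beta)=q(\beta)\quad\text{for every }\ell.\tag{7}$$
In particular, $q\in\mathcal P$. The index chosen in (6) maximizes $(-1)^nq_\ell(\alpha)$, so for this index
$$(-1)^nq_\ell(\alpha)\ge(-1)^nq(\alpha)>0.$$

Thus $q_\ell$ has the same sign as $q$ at both $\alpha$ and $\beta$. Every polynomial on the segment from $q$ to $q_\ell$ is therefore nonzero at both points, and it is real-rooted because it lies in $\mathcal P$. By continuity, no root leaves $(\alpha,\beta)$ along the segment. Since $w=1/\pi_\ell$, the polynomial in the statement is $q_\ell$. ∎

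The induction starts from $T^\kappa x^n$, which is a multiple of a Laguerre polynomial. Its differential equation and bounds of the following kind are classical [12], [13].

**Lemma 3.** *For integers $\kappa\ge n\ge1$, all roots of $p=T^\kappa x^n$ lie in $(\alpha,\beta)$, where*
$$\alpha=(\sqrt{\kappa+1}-\sqrt n)^2,\qquad\beta=(\sqrt{\kappa+1}+\sqrt n)^2.\tag{8}$$

*Proof.* The coefficient of $x^{n-j}$ in $p$ is $a_j=(-1)^j\binom\kappa j\frac{n!}{(n-j)!}$. These coefficients are nonzero and alternate in sign, so the roots, which are real by Lemma 1, are positive. With $\gamma=\kappa+1-n>0$, the relation $(j+1)a_{j+1}=-(\kappa-j)(n-j)a_j$ says that
$$xp''+(\gamma-x)p'+np=0.$$

By Rolle's theorem, $x^{\gamma/2}e^{-x/2}p(x)$ has a critical point strictly between $0$ and the smallest root of $p$, and another beyond the largest root. At either point, $p'/p=(x-\gamma)/(2x)$. Also $p''/p<(p'/p)^2$, because $(p'/p)'=-\sum_\mu(x-\mu)^{-2}<0$, where $\mu$ runs over the roots. Dividing the differential equation by $p$ gives
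$$0<n-\frac{(x-\gamma)^2}{4x}=\frac{(x-\alpha)(\beta-x)}{4x}.$$
So both critical points lie in $(\alpha,\beta)$, and the roots lie between them. ∎

## III. A Weighted Sparse Actuator Schedule

A weighted schedule assigns a scaling $s_i(k)\ge0$ to each input $i\in[m]$ at each time $0\le k<t$, replacing $b_i$ by $s_i(k)b_i$ in (1). The Gramian of the scheduled system is
$$\mathcal W_s(t)=\sum_{k=0}^{t-1}\sum_{i\in[m]}s_i^2(k)\,(A^{t-k-1}b_i)(A^{t-k-1}b_i)^\top.$$

**Definition 1** (after [1]). A schedule is an *$(\epsilon,d)$-approximation* of (1) if at most $dt$ of its scalings are nonzero and
$$(1-\epsilon)\mathcal W(t)\preceq\mathcal W_s(t)\preceq(1+\epsilon)\mathcal W(t).$$

### A. Deterministic Approach: Keeping the Roots in an Interval

The following procedure takes the place of Algorithm 2 of [1].

> **Algorithm 1.** *Input:* $A$, $b_1,\dots,b_m$, $t$ and $d$. *Output:* the scalings $s_i(k)$.
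>
> 1. Set $\kappa=\lfloor dt\rfloor$ and define $\alpha,\beta$ by (8).
> 2. Compute the Cholesky factorization $\mathcal W(t)=LL^\top$. List the nonzero vectors $L^{-1}A^{t-k-1}b_i$, one for each such pair $(i,k)$, as $v_1,\dots,v_N$.
> 3. Set $S=0$ and $c_1=\dots=c_N=0$.
> 4. For $j=\kappa-1,\dots,0$: choose $\ell$ and $w$ by (3) and (6), add $wv_\ell v_\ell^\top$ to $S$, and add $w$ to $c_\ell$.
> 5. Return $s_i(k)=\sqrt{c_\ell/(\kappa+1+n)}$ for the pair $(i,k)$ that produced $v_\ell$, and $s_i(k)=0$ for unlisted pairs.

**Theorem 1.** *Let (1) be controllable, let $t\ge n$, and let $d>1$. Algorithm 1 deterministically computes an $(\epsilon,d)$-approximation of (1) with*
$$\epsilon=\frac{2}{\sqrt{\frac{dt}{n}}+\sqrt{\frac{n}{dt}}},$$
*using $\mathcal O(dm(tn)^2)$ operations.*

*Proof.* The vectors $v_\ell$ satisfy (2), and $\kappa\ge n$. The invariant is:

*When $j$ rounds remain, all roots of $T^j\chi_S$ lie in $(\alpha,\beta)$.*

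It holds at the start by Lemma 3, and each round preserves it by Lemma 2. At the end it gives $\alpha I\preceq S\preceq\beta I$, and at most $\kappa\le dt$ of the $c_\ell$ are nonzero.

Since $\kappa+1+n=(\alpha+\beta)/2$, we have $\mathcal W_s(t)=\frac{2}{\alpha+\beta}LSL^\top$. The relative error is therefore at most
$$\frac{\beta-\alpha}{\beta+\alpha}=\frac{2}{\sqrt{\frac{\kappa+1}{n}}+\sqrt{\frac{n}{\kappa+1}}}<\epsilon,$$
because $\kappa+1>dt>n$ and $y+1/y$ is increasing for $y\ge1$.

For the operation count, note that $n\le N\le mt$. Step 2 costs $\mathcal O(mtn^2)$. Each round uses one eigendecomposition, followed by two computations:

- Each of the $n$ polynomials $h_\nu$ is found in $\mathcal O(n^2)$ operations, by expanding a product of $n-1$ linear factors and applying $\sum_{r<n}(-1)^r\binom jr(\mathrm d/\mathrm dx)^r$. This operator equals $T^j$ on polynomials of degree less than $n$.
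- The inner products $e_\nu^\top v_\ell$, and from them all the values $g_\ell(\alpha)$, $g_\ell(\beta)$ and $f'(\beta)=\sum_\ell g_\ell(\beta)$, cost $\mathcal O(Nn^2)$.

A round thus costs $\mathcal O(mtn^2)$, and there are at most $dt$ rounds. ∎

**Remark 1.** The same count holds with only field operations, comparisons and square roots. Let $H(x,y)$ be the result of applying $T^j$, in the variable $x$, to the polynomial $(\chi_S(x)-\chi_S(y))/(x-y)$. Then $h_\nu(x)=H(x,\lambda_\nu)$, so $g_\ell(x)=v_\ell^\top H(x,S)v_\ell$.

Householder reduction gives $S=UJU^\top$, with $U$ orthogonal and $J$ tridiagonal, in $\mathcal O(n^3)$ operations. The three-term determinant recurrence for $J$ then gives $\chi_S$, and $H$ follows in $\mathcal O(n^3)$ operations. Multiplying a matrix by $J$ costs $\mathcal O(n^2)$, so Horner's rule yields $H(\alpha,J)$ and $H(\beta,J)$, hence $H(\alpha,S)$ and $H(\beta,S)$, in $\mathcal O(n^3)$ operations.

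**Remark 2.** The term $\kappa+1$ in (8) lets Theorem 1 cover non-integer $dt$. A slightly sharper explicit bound is known from the barrier method [4].

Lemma 2 itself accepts any open interval containing the roots of $T^\kappa x^n$, and it uses only the vectors offered in the current round. It therefore bounds the condition number of $S$ by any prescribed number greater than the ratio of the extreme roots of $T^\kappa x^n$, even if the decomposition (2) changes between rounds. When $n$ is a power of $4$, the argument of [11, Sec. 4] shows that no rule for this online problem can guarantee less than that ratio.

### B. Variational Approach: Existence by a Single Exchange

If no algorithm is required, the induction can be dropped as well. The next proof adapts the exchange argument familiar from determinant maximization in experimental design [14], [15]. A different variational proof of sparsification, which minimizes two barriers minus a quadratic penalty, is due to Friedland [8].

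**Proposition 1.** *Assume (2), let $\kappa>n$ be an integer, and put $r=\sqrt{n/\kappa}$. There exist $c_\ell\ge0$, at most $\kappa$ of them nonzero, such that*
$$(1-r)^2I\preceq\sum_\ell c_\ell v_\ell v_\ell^\top\preceq(1+r)^2I.$$

*Proof.* Let $Z$ be the union of the lines $\mathbb Rv_\ell$, and let $\sigma=\sqrt{n\kappa}>n$. Maximize
$$a^{\sigma-n}\det(S-aI)\det(I-S),\qquad S=\sum_{j\in[\kappa]}z_jz_j^\top,$$
over $z_1,\dots,z_\kappa\in Z$ and $a\ge0$ with $aI\preceq S\preceq I$. This domain is compact, and the maximum is positive because $Z$ spans $\mathbb R^n$ and $\kappa>n$. At a maximizer, therefore, $a>0$ and the matrices $P=(S-aI)^{-1}$ and $Q=(I-S)^{-1}$ are positive definite.

Stationarity in $a$ and in the scale of each $z_j$ gives
$$a\operatorname{Tr}P=\sigma-n,\qquad z_j^\top Pz_j=z_j^\top Qz_j=:\theta_j.$$
Hence $\sum_j\theta_j=\operatorname{Tr}(PS)=n+a\operatorname{Tr}P=\sigma$, and $\operatorname{Tr}Q=n+\operatorname{Tr}(QS)=\sigma+n$.

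Choose $j$ with $\theta_j\le\sigma/\kappa=r$. By (2), some nonzero $v\in Z$ satisfies
$$\frac{v^\top Pv}{v^\top Qv}\ge\frac{\operatorname{Tr}P}{\operatorname{Tr}Q}=\frac{1-r}{a(1+r)}.\tag{9}$$
Scale $v$ so that $v^\top Qv=r/(1+r)$, and replace $z_j$ by $v$. The new point is feasible because $z_j^\top Pz_j<1$ and $v^\top Qv<1$.

For positive definite $M$, the matrix determinant lemma gives
$$\frac{\det(M^{-1}+yy^\top-zz^\top)}{\det M^{-1}}=(1+y^\top My)(1-z^\top Mz)+(y^\top Mz)^2.$$
Applying this to both determinants and using maximality, we get
$$1\ge(1+v^\top Pv)(1-\theta_j^2)(1-v^\top Qv)\ge(1+v^\top Pv)(1-r).$$
Thus $v^\top Pv\le r/(1-r)$, and (9) yields $a\ge(1-r)^2/(1+r)^2$. The matrix $(1+r)^2S$ has the required form and bounds. ∎

When $dt$ is an integer, apply this with $\kappa=dt$ to the vectors of Step 2, and use the scalings $\sqrt{c_\ell/(1+r^2)}$. The error is at most $2r/(1+r^2)$, which is the $\epsilon$ of Theorem 1. This argument gives no operation count.

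## IV. Concluding Remarks

The error bound and operation count of [1, Thm. 1] follow from the two identities (7), Rolle's theorem and the continuity of roots. The constant comes from the zeros of a single Laguerre polynomial, which does not depend on the system matrices. Like the analysis in [1], ours counts exact arithmetic operations. The behavior of Algorithm 1 in finite precision remains to be studied.
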